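# Probabilities and Entropy of the Boolean Functions Computed by Infinitely Wide Deep-Layered Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distribution $P(f)$ of the Boolean function of $n$ inputs computed by an infinitely wide random network, as $n\to\infty$. Under a regularity condition on the kernel, we show for every $f$ at once that $-\log P(f)$ is the minimum of an explicit convex action, up to a factor $1+o(1)$ and an additive error $2^n n^{-\omega(1)}$. The condition holds for sign networks of any depth $L\ge2$ and for ReLU networks with $2\le L\le \mathrm{poly}(n)$. Under the same condition we find the entropy to leading order. For ReLU it grows as $\sqrt{L-1}$ and peaks only at a depth of order $\sqrt{n\log n}$. At much larger polynomial depths, a typical function with a nonvanishing share of both outputs is, to leading exponential order, no more probable than under independent coin tosses of the same bias. For circuits of odd gates with a sign-symmetric initial condition, we deduce from the recently proved Courtade–Kumar inequality that the entropy never decreases.

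---

A layered machine with random parameters defines a probability distribution on Boolean functions. This distribution is the prior of the architecture, and $-\log P(f)$ is the length of the description it assigns to $f$. Which functions are cheap, and how this changes with depth, are basic questions about what such machines represent and why they generalize.

Mozeika, Li and Saad [1] approached these questions by propagating all $2^n$ inputs together. For infinitely wide networks, recurrent or layer-dependent, they expressed $P(f)$ as a Gaussian orthant probability in dimension $2^n$, in agreement with the Gaussian process limit [2]. They evaluated its entropy numerically for small $n$. They conjectured that it increases with depth for sign activations, and that for rectified linear units (ReLU) it decreases after an initial rise. They read the decrease as a rapid simplification that may explain generalization.

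A bias toward simple functions has also been studied through compression experiments [3], robustness to bit flips [4], class imbalance [5] and kernel spectra [6]. The orthant probability itself is hard to evaluate, because the covariance is highly structured and its eigenvalues span an exponential range. It is usually estimated by uncontrolled mean-field schemes [3, 7]. Replica formulas for layer entropies concern other quantities and random-matrix models [8]. The entropy of Gaussian signs has been bounded within constant factors after adding white noise of constant strength [9]. We know of no earlier leading-order formula on the full cube for either $P(f)$ or its entropy.

This Letter gives both. We use the representation of deep kernels by branching processes [10, 11] and the mixing time $\frac14 n\log n$ of the random walk on the cube [12]. Terms of the kernel beyond this degree act as white noise, while essentially all the remaining variance lies in a negligible fraction of the Fourier modes. A related splitting is known for kernel regression on polynomially many samples [13]. Complete proofs are in the Supplemental Material.

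*Framework.*––We consider the fully connected networks of [1], with $\mathcal N(0,\sigma^2)$ weights, no biases, augmented input $(s,1)$ for $s\in\{-1,1\}^n$, and a sign output at layer $L$. The hidden activation $\alpha$ is normalized by $\mathbb E\,\alpha(\sigma g)^2=1$, where $g$ is standard normal. This holds for sign, and for ReLU with $\sigma^2=2$. The width is sent to infinity first, and then $n\to\infty$ with $L=L(n)$.

Let $\varphi(q)=\mathbb E\,\alpha(\sigma g)\alpha(\sigma g')$, where $g,g'$ are standard normals of correlation $q$. Put $M=2^n$. By Eq. (7) of [1], the function computed is
$$
f=\operatorname{sgn}h,\qquad h\sim\mathcal N(0,C),\qquad C_{ss'}=K(q_{ss'}),\qquad q_{ss'}=\frac{1+s\cdot s'}{n+1},\tag{1}
$$
where $K$ is the $(L-1)$-fold iterate of $\varphi$. We write $P$ for the law of $f$, and $\mathcal H$ or $\mathcal H^L$ for its Shannon entropy.

By Mehler's formula $\varphi$ is a probability generating function. Hence $K(q)=\mathbb E\,q^Z$, where $Z$ is the size of generation $L-1$ of a Galton–Watson process [11]. Theorems 1 and 2 apply to any kernel $K(q)=\mathbb E\,q^Z$ with $Z$ a nonnegative integer. Define
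$$
t=\tfrac14 n\log n,\qquad \tau_y=\Pr(Z>yt),\qquad \tau=\tau_1,\qquad w=\Pr(Z>0),\qquad \eta=\tau/w.\tag{2}
$$

A sequence of kernels, one for each $n$, is **regular** if both of the following hold.

1. There is a constant $A_0$ such that $\tau\ge n^{-A_0}$ for all large $n$.
2. Every subsequence has a further subsequence along which $\tau_y/\tau$ converges, for all $y>0$, to a positive continuous function of $y$.

Theorem 3 verifies this condition for the networks of interest. It excludes the perceptron $L=1$, and kernels whose Taylor coefficients decay faster than every power.

*Probability of an individual function.*––Let $\Phi$ be the standard normal distribution function and let $r=\Phi'/\Phi$. The map $m(u)=u+r(u)$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Define a loss $J$ by
$$
J(m(u))=-\log\Phi(u)-\tfrac12 r(u)^2,
$$
with $J=+\infty$ on $(-\infty,0]$. It is nonnegative, decreasing and convex. The **action** of a Boolean function $f$ is
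$$
\mathcal A(f)=\min_{x\in\mathbb R^M}\Big\{\sum_s J(f_sx_s)+\frac\tau2\,x^\top C^{-1}x\Big\}.\tag{3}
$$

**Theorem 1.** *Take a regular sequence of kernels, and fix $\epsilon>0$ and $A>0$. For all large $n$, the matrix $C$ is invertible and every Boolean function $f$ satisfies*
$$
\big|-\log P(f)-\mathcal A(f)\big|\le\epsilon\,\mathcal A(f)+2^n n^{-A}.
$$

The description length of $f$ is thus the optimal value of a kernel classification problem with a universal margin loss. The theorem determines it to leading order whenever it is at least $2^n/\mathrm{poly}(n)$.

For example, let $\chi_T(s)=\prod_{i\in T}s_i$ be a parity, and let $\lambda_T$ be its eigenvalue under $C$. For $f=\chi_T$, the objective in (3) is invariant under the maps $x(s)\mapsto\chi_T(s')x(ss')$, with $ss'$ the coordinatewise product. Averaging over $s'$ and using convexity gives
$$
\mathcal A(\chi_T)=2^n\min_{x>0}\{J(x)+\tau x^2/(2\lambda_T)\}.
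$$

*Entropy and typical functions.*––Let $H_b$ be the binary entropy, and set
$$
S_\eta(\theta)=\mathbb E\,H_b\Big(\Phi\Big(\frac{\theta+\sqrt{1-\eta}\,g}{\sqrt\eta}\Big)\Big),\qquad \Psi(\tau)=S_\tau(0).\tag{4}
$$
As $\eta$ goes from $0$ to $1$, $S_\eta(\theta)$ increases from $0$ to $H_b(\Phi(\theta))$. As $\tau\to0$ we have $\Psi(\tau)\sim\kappa\sqrt\tau$, where $\kappa=(2\pi)^{-1/2}\int H_b(\Phi(z))\,dz$. Let $p(f)$ be the fraction of inputs on which $f=1$.

**Theorem 2.** *For a regular sequence of kernels the following hold.*

*(a) $\mathcal H=(1+o(1))\,2^n\,\Psi(\tau)$.*

*(b) Fix $p_0\in(0,\frac12)$. The event $p_0\le p(f)\le1-p_0$ has probability $\Theta(\sqrt w)$. Conditionally on it,*
$$
\frac{-\log P(f)}{2^n\,S_\eta\big(\Phi^{-1}(p(f))\big)}\longrightarrow1\quad\text{in probability.}
$$

Activation and depth therefore enter the entropy only through $\tau$. If the activation has mean zero, then $w=1$ and $p(f)\to\frac12$. Part (b) is then an equipartition property, and the typical set has $e^{(1+o(1))\mathcal H}$ elements. For other activations the cost of a typical function depends on its class imbalance, so the entropy need not measure the size of a typical set.

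*Dependence on depth.*––Define
$$
b=\frac{2\sqrt2\,(L-1)}{3\pi\sqrt{n\log n}},\qquad G(b)=\frac4{\sqrt\pi}\int_0^\infty x^2e^{-x^2-2x/b}\,dx .
$$
The function $G$ increases from $0$ to $1$, and $G(b)\sim b^3/\sqrt\pi$ as $b\to0$.

**Theorem 3.** *The kernels of the following networks are regular.*

*(a) ReLU networks with $2\le L\le n^A$, for any fixed $A\ge1$. Uniformly in this range,*
$$
\mathcal H^L=(1+o(1))\,\frac{2\kappa\,2^n}{\sqrt{n\log n}}\,\frac{\sqrt{G(b)}}{b}.\tag{5}
$$
*The profile $\sqrt{G(b)}/b$ is unimodal, has a unique maximizer $b_*$, and vanishes at $0$ and $\infty$. If $L\to\infty$, then also $w\sim9\pi^2/(2L^2)$ and $\eta\sim G(b)$.*

*(b) Sign networks with $L\ge2$. Uniformly in $L$,*
$$
\mathcal H^L=\Theta\big(2^n(n\log n)^{-2^{-L}}\big).
$$
*Moreover, $\mathcal H^L/2^n$ tends to $0$ if $L-\log_2\log n\to-\infty$, and to $\log2$ if $L-\log_2\log n\to+\infty$.*

*(c) Networks with a fixed activation whose offspring law has mean $\chi>1$ and finite positive variance, at depths where $t/\chi^{L-1}$ stays bounded. Here $\tau=\Pr(W>t/\chi^{L-1})+o(1)$, where $W$ is the martingale limit of the branching process.*

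Equation (5) gives $\mathcal H^L\sim\sqrt{L-1}\;\mathcal H^{L=2}$ whenever $L=o(\sqrt{n\log n})$. Among polynomial depths, the maximum is attained at
$$
L\sim\frac{3\pi b_*}{2\sqrt2}\sqrt{n\log n},
$$
where the prefactor is numerically about $2.1$. The maximum exceeds the value at $L=2$ by a factor of order $(n\log n)^{1/4}$. The rapid fall of entropy reported in [1] is therefore an effect of small $n$. The ReLU conjecture is false if the initial rise is understood to last a bounded number of layers.

Theorem 2(b) separates two effects of depth. First, a deep ReLU network outputs a nonvanishing share of both values only with probability $\Theta(1/L)$. Second, when it does so, the function becomes *less* compressible with depth, because $G(b)$ increases. For $\sqrt{n\log n}\ll L\le n^A$ we have $\eta\to1$, and such a function typically satisfies
$$
-\log P(f)=(1+o(1))\,2^nH_b(p(f)).
$$
To leading order this is the logarithm of the number of all functions with the same imbalance. At these depths, class imbalance is the only simplicity that shortens the description of such a typical function at leading order.

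*Odd gates.*––The increasing half of the conjecture in [1] holds exactly, at every $n$. In an infinitely wide random circuit, the function at layer $l+1$ is obtained by applying a gate to $k$ independent functions from layer $l$. This is Eq. (8) of [1], and it is also Savický's growth process [15].

**Theorem 4.** *Let $\alpha:\{-1,1\}^k\to\{-1,1\}$ be odd. Let $f^1,\dots,f^k$ be independent copies of a random Boolean function $f$ that has the same law as $-f$. Then*
$$
H\big(\alpha(f^1,\dots,f^k)\big)\ge H(f).
$$
*Consequently $\mathcal H^L$ is nondecreasing in $L$ for circuits of any odd gate, such as majority, with input $(s,-s,1,-1)$. The same holds for dense sign networks with $L\ge1$.*

The proof uses the Courtade–Kumar inequality [16], established in the recent preprints [17–19]. Theorems 1–3 do not depend on it.

In summary, for regular kernels the probability of each Boolean function is governed by a convex action, and the entropy by one tail probability of a branching process. The entropy of sign networks saturates at depth $\log_2\log n$, while that of ReLU networks keeps growing until depth of order $\sqrt{n\log n}$. It remains open to resolve description lengths below $2^n/\mathrm{poly}(n)$, and to decide whether the ReLU entropy is exactly unimodal at finite $n$.

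---

# Supplemental Material

## I. Convention of Notation

Logarithms are natural, $D_{\rm KL}$ is relative entropy, and $\preceq$ is the semidefinite order. We put
$$
B=\exp\big((\log n)^2\big).
$$
This grows faster than every power of $n$ and more slowly than $e^{n^\delta}$ for every $\delta>0$. Inequalities are asserted for large $n$.

Theorems 1 and 2 are limit statements, so they may be proved along subsequences. In Secs. II–IV we therefore assume that $\tau_y/\tau$ converges to a positive continuous function.

## II. Spectrum of the Covariance Matrix

Let $T_j$ be the symmetric difference of $j$ independent uniform elements of $\{\emptyset,\{1\},\dots,\{n\}\}$. Then $q_{ss'}^j=\mathbb E\,\chi_{T_j}(s)\chi_{T_j}(s')$. Hence the parities are eigenvectors of $C$, with
$$
\lambda_T=M\Pr(T_Z=T),\qquad\sum_T\lambda_T=M.
$$
Any matrix diagonalized by the parities has constant diagonal, equal to the mean of its eigenvalues.

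**Lemma 1.** *There are $c>0$ and $\epsilon_n\to0$ with the following properties.*

*(a) $\lambda_T\ge c\tau$ for every $T$.*

*(b) The set $\mathcal D=\{T:\lambda_T<(1-\epsilon_n)\tau\}$ has at most $M/B^2$ elements.*

*(c) The set $\mathcal B=\{\emptyset\}\cup\{T:\lambda_T>B\}$ has at most $1+M/B$ elements, and $M^{-1}\sum_{T\notin\mathcal B}\lambda_T=(1+o(1))\tau$.*

*Proof.* Fourier inversion gives
$$
\Lambda_j(T):=M\Pr(T_j=T)=1+\sum_{S\ne\emptyset}(-1)^{|S\cap T|}\Big(1-\frac{2|S|}{n+1}\Big)^j.\tag{S1}
$$
Put $d(S)=\min(|S|,n+1-|S|)$ and $z_j=e^{-2j/(n+1)}$. The term indexed by $S$ has modulus at most $z_j^{d(S)}$. At most $\binom nd+\binom n{d-1}=\binom{n+1}d$ sets have $d(S)=d$.

(a) For $j>4t$ we get $|\Lambda_j-1|\le(1+z_j)^{n+1}-1\le\frac12$. Thus $\lambda_T\ge\tau_4/2\ge c\tau$.

(b) Fix $\delta\in(0,1)$ and let $T$ be uniform. Bonami's inequality [20] states that, for $p\ge2$,
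$$
\Big\|\sum_Sc_S(-1)^{|S\cap T|}\Big\|_p^2\le\sum_S(p-1)^{|S|}c_S^2 .
$$
Split the sum in (S1) according to whether $|S|\le(n+1)/2$. In the second part use $(-1)^{|S\cap T|}=(-1)^{|T|}(-1)^{|S^c\cap T|}$, where $|S^c|=d(S)-1$. Each part then has squared $p$-norm at most $(1+pz_j^2)^{n+1}-1$.

For $j>(1+\delta)t$ we have $(n+1)z_j^2=O(n^{-\delta})$. With $p=n^{\delta/2}$ this gives $\|\Lambda_j-1\|_p=O(n^{-\delta/4})$. The same bound holds for the average $\bar\Lambda=\mathbb E[\Lambda_Z\mid Z>(1+\delta)t]$. By Markov's inequality, $\bar\Lambda<1-\delta$ on a fraction at most $e^{-p}\le B^{-2}$ of the sets $T$. On all other sets,
$$
\lambda_T\ge\tau_{1+\delta}\bar\Lambda(T)\ge(1-\delta)\tau_{1+\delta}.
$$
Letting $\delta\to0$ slowly proves (b).

(c) The bound on $|\mathcal B|$ follows from the trace. The lower bound on the sum then follows from (b).

For the upper bound fix $\delta\in(0,1)$, and let $\mathcal L=\{T:|T|\le n/2-n^{1/2+\delta/4}\}$. Hoeffding's inequality gives $|\mathcal L|\le Me^{-2n^{\delta/2}}$. For $j\le(1-\delta)t$,
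$$
\mathbb E|T_j|=\frac n2-\frac n2\Big(\frac{n-1}{n+1}\Big)^j\le\frac n2-\frac13n^{(1+\delta)/2}.
$$
Changing one step of the walk changes $|T_j|$ by at most $2$. The bounded differences inequality therefore gives $\Pr(T_j\notin\mathcal L)\le e^{-n^\delta/(8\log n)}$. Hence
$$
\frac1M\sum_{T\notin\mathcal B}\lambda_T\le\frac{B|\mathcal L|}M+\Pr(T_Z\notin\mathcal L)\le\tau_{1-\delta}+o(\tau).
$$
Now let $\delta\to0$. ∎

## III. Probability of an Individual Function

We prove Theorem 1. Log-concavity has been used to justify product-measure approximations, with additive errors, in [14]. Here an error $o(M)$ would be too large, since typical ReLU functions can cost only $M/\mathrm{poly}(n)$. We obtain a relative error by using a correlated trial measure.

### A. The loss function

Let $\nu_u$ be $\mathcal N(u,1)$ conditioned to be positive. Its mean is $m(u)$, and its variance is $m'(u)=1-r(u)m(u)\in(0,1)$. Since $D_{\rm KL}(\nu_u\|\mathcal N(u,1))=-\log\Phi(u)$, we have
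$$
J(m(u))=D_{\rm KL}\big(\nu_u\,\|\,\mathcal N(m(u),1)\big)\ge0 .\tag{S2}
$$
Differentiating the definition gives $J'(m(u))=u-m(u)<0$ and $J''(m(u))=1/m'(u)-1>0$. The Gaussian tail expansion gives $J(x)=\log(1/x)+O(1)$ as $x\downarrow0$. So the minimum in (3) is attained, at a point where all $f_sx_s>0$.

The logarithm of $\mathbb E_{y\sim\nu_u}e^{\zeta(y-m(u))}$ has second derivative $m'(u+\zeta)\le1$ in $\zeta$. Therefore
$$
\mathbb E_{y\sim\nu_u}e^{\zeta(y-m(u))}\le e^{\zeta^2/2}.\tag{S3}
$$

### B. Upper bound on $P(f)$

Put $a=(1-\epsilon_n)\tau$, $D=C/a$ and $F=I-D^{-1}$. Let $\mathcal A_a$ be the minimum (3) with $a$ in place of $\tau$, attained at $x$. Since $J\ge0$, we have $\mathcal A_a\ge(1-\epsilon_n)\mathcal A(f)$.

Define $u_s$ by $f_sx_s=m(f_su_s)$. Stationarity reads $u-x+D^{-1}x=0$, that is, $u=Fx$. Let $Q$ be $\mathcal N(u,I)$ conditioned on the orthant $\{y:\operatorname{sgn}y=f\}$. It is a product measure with mean $x$. On the orthant, the density of $\mathcal N(0,D)$ with respect to $Q$ is
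$$
(\det D)^{-1/2}\prod_s\Phi(f_su_s)\,\exp\Big(\tfrac12|y-u|^2-\tfrac12y^\top D^{-1}y\Big).
$$
Because $u=Fx$,
$$
|y-u|^2-y^\top D^{-1}y=(y-x)^\top F(y-x)+|x-u|^2-x^\top D^{-1}x .
$$
Also $|x_s-u_s|=r(f_su_s)$, and rescaling the covariance does not change orthant probabilities. We obtain the exact identity
$$
P(f)=e^{-\mathcal A_a}(\det D)^{-1/2}\,\mathbb E_Q\exp\big(\tfrac12(y-x)^\top F(y-x)\big).
$$

Let $F_+$ be the positive part of $F$. Its nonzero eigenvalues are $1-a/\lambda_T<1$. With $z\sim\mathcal N(0,I)$, inequality (S3) bounds the last expectation by
$$
\mathbb E_z\mathbb E_Q\,e^{z^\top F_+^{1/2}(y-x)}\le\mathbb E_z\,e^{z^\top F_+z/2}=\prod_{\lambda_T>a}(\lambda_T/a)^{1/2}.
$$
This cancels the corresponding factors of the determinant. By Lemma 1,
$$
-\log P(f)\ge\mathcal A_a-\frac12\sum_{T\in\mathcal D}\log\frac a{\lambda_T}\ge(1-\epsilon_n)\mathcal A(f)-O(M/B^2).\tag{S4}
$$

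### C. Lower bound on $P(f)$

Modify $C$ by replacing $\lambda_T$ with $\min(\lambda_T,\tau)$ for $T\in\mathcal B$. By Lemma 1(c), the new matrix has constant diagonal $\tilde v=(1+o(1))\tau$. Write it as $\tilde v\hat C$, so that $\hat C$ is a correlation matrix, and now put $D=C/\tilde v$. Let $\Pi$ be the orthogonal projection onto the span of $\{\chi_T:T\in\mathcal D\}$. Lemma 1 gives
$$
\hat C\preceq D,\qquad\log\frac{\det D}{\det\hat C}\le|\mathcal B|\log\frac M\tau=O(nM/B),\tag{S5}
$$
$$
\|\hat C\|\le B/\tilde v,\qquad\hat C^{-1}-I\preceq o(1)\,I+O(1)\,\Pi.\tag{S6}
$$

Let $x$ attain the minimum (3), and again define $u_s$ by $f_sx_s=m(f_su_s)$. Let $\psi_s$ be the increasing map that sends $\mathcal N(0,1)$ to $\mathcal N(u_s,1)$ conditioned to have sign $f_s$. Draw $z\sim\mathcal N(0,\hat C)$, and let $Q$ be the law of $(\psi_s(z_s))_s$.

The measure $Q$ is supported on the orthant of $f$ and has mean $x$. Hence
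$$
\begin{aligned}
-\log P(f)&\le D_{\rm KL}\big(Q\|\mathcal N(0,D)\big)=\tfrac12x^\top D^{-1}x+D_{\rm KL}\big(Q\|\mathcal N(x,D)\big)\\
&\le\tfrac{\tilde v}2\,x^\top C^{-1}x+D_{\rm KL}\big(Q\|\mathcal N(x,\hat C)\big)+O(nM/B).
\end{aligned}\tag{S7}
$$
The last step uses (S5): the ratio of the density of $\mathcal N(x,\hat C)$ to that of $\mathcal N(x,D)$ is at most $(\det D/\det\hat C)^{1/2}$.

Set $\xi_s=\psi_s(z_s)-x_s-z_s$, a centered function of $z_s$. Since $\hat C_{ss}=1$, we have $\mathbb E[(\hat C^{-1}z)_s\mid z_s]=z_s$. A change of variables now gives
$$
D_{\rm KL}\big(Q\|\mathcal N(x,\hat C)\big)=\sum_s\mathbb E\big[z_s\xi_s-\log\psi_s'(z_s)\big]+\tfrac12\mathbb E\,\xi^\top\hat C^{-1}\xi .
$$
The same computation in one dimension, together with (S2), gives
$$
J(f_sx_s)=\mathbb E\big[z_s\xi_s-\log\psi_s'(z_s)\big]+\tfrac12\mathbb E\,\xi_s^2 .
$$
Therefore
$$
D_{\rm KL}\big(Q\|\mathcal N(x,\hat C)\big)=\sum_sJ(f_sx_s)+\tfrac12\mathbb E\,\xi^\top(\hat C^{-1}-I)\xi .\tag{S8}
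$$

It remains to bound the last term. Talagrand's inequality [21] states that $W_2^2(\nu,\gamma)\le2D_{\rm KL}(\nu\|\gamma)$ when $\gamma$ is a Gaussian of unit variance. The increasing coupling is optimal, so $\mathbb E\,\xi_s^2\le2J(f_sx_s)$.

Let $E_k$ be the diagonal matrix of the $k$th orthonormal Hermite coefficients of the $\xi_s$. By Mehler's formula,
$$
\operatorname{Cov}\xi=\sum_{k\ge1}E_k\,\hat C^{\circ k}E_k,
$$
where $\hat C^{\circ k}$ is the entrywise power. Schur's product theorem gives $\hat C^{\circ k}\preceq\|\hat C\|I$. Thus $\operatorname{Cov}\xi\preceq\|\hat C\|\operatorname{diag}(\mathbb E\,\xi_s^2)$. The diagonal entries of $\Pi$ equal $|\mathcal D|/M\le B^{-2}$, so
$$
\mathbb E\,\xi^\top\Pi\xi\le\frac1{\tilde vB}\sum_s\mathbb E\,\xi_s^2=o(1)\sum_s\mathbb E\,\xi_s^2 .
$$
By (S6), the last term of (S8) is at most $o(1)\sum_sJ(f_sx_s)$. Then (S7) yields
$$
-\log P(f)\le(1+o(1))\mathcal A(f)+O(nM/B).
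$$
None of the error terms here or in (S4) depends on $f$. This proves Theorem 1. ∎

## IV. Entropy and Typical Functions

We prove Theorem 2. Note that $S_\eta(\theta)$ is the conditional entropy of the sign at time $1$ of a Brownian motion started at $\theta$, given its path up to time $1-\eta$. It is therefore increasing in $\eta$. For $\eta<1$,
$$
\frac{S_\eta(\theta)}{\sqrt\eta}=\frac1{\sqrt{1-\eta}}\int H_b(\Phi(z))\,\Phi'\Big(\frac{\sqrt\eta\,z-\theta}{\sqrt{1-\eta}}\Big)dz .
$$
Together with (4), this shows that
$$
S_\eta(\theta)/\sqrt\eta\ \text{ extends to a positive continuous function on }[0,1]\times\mathbb R.\tag{S9}
$$
Its value at $(0,0)$ is $\kappa$. In particular $\Psi(\tau)=\Theta(\sqrt\tau)$, and $\Psi(v)\sim\Psi(\tau)$ whenever $v\sim\tau$.

### A. Lower bound on the entropy

We reveal the inputs one at a time, in a deterministic order chosen greedily. Let $\Omega$ be the set of inputs not yet revealed. For $s\in\Omega$, let $v_s$ be the conditional variance of $h_s$ given the values of $h$ outside $\Omega$. It equals the minimum of $z^\top Cz$ over vectors $z$ that agree on $\Omega$ with the unit vector $e_s$.

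We have $C\succeq a(I-\Pi)$ with $a=(1-\epsilon_n)\tau$. So $z^\top Cz$ is at least $a$ times the squared distance from $z$ to the range of $\Pi$. Restricting all vectors to $\Omega$ can only reduce this distance. Hence
$$
v_s\ge a\big(1-\Pi^\Omega_{ss}\big),
$$
where $\Pi^\Omega$ is the orthogonal projection of $\mathbb R^\Omega$ onto the restricted range.

The trace of $\Pi^\Omega$ is at most $M/B^2$. As long as $|\Omega|\ge M/B$, we can therefore reveal next an input with $v_s\ge a(1-1/B)$. The entropy of $f_s$ given the earlier signs is at least its entropy given the earlier values of $h$, which is $\Psi(v_s)$. The chain rule gives
$$
\mathcal H\ge(1-o(1))M\Psi(\tau).\tag{S10}
$$

### B. Comparison with a sum of local terms

Since $\lambda_\emptyset\ge M(1-w)$, we can write
$$
h=U+V,\qquad U=\sqrt{1-w}\;g_0\mathbf 1+U',
$$
with $g_0,U',V$ independent and Gaussian, and $g_0$ standard. Here $V$ is the component of $h$ on the modes outside $\mathcal B$. Each $V_s$ has variance $v=(1+o(1))\tau$, and each $U'_s$ has variance $w-v$.

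If $w-v<wn^{-1/6}$, we absorb $U'$ into $V$. Then $U'=0$ and $v=w$, and still $v\sim\tau$. In either case $U$ lies in a fixed subspace of dimension $|\mathcal B|$.

Define
$$
X=-\log P(f),\qquad y_s=-\log\Phi(f_sU_s/\sqrt v),\qquad Y=\sum_sy_s .
$$
Then $\mathbb EY=M\Psi(v)$. For fixed $U$, the quantity $e^{-Y}$ is a probability mass function in $f$. Write
$$
X-Y=\log\frac{e^{-Y}}{P(f\mid U)}+\log\frac{P(f\mid U)}{P(f)} .
$$
Since $(\log x)_+\le x$, the positive part of the first term and the negative part of the second each have mean at most $1$. The mean of the second term is the mutual information $I(f;U)$. Hence $\mathbb E(X-Y)_+\le I(f;U)+2$.

By independence, $I(f;U)\le I(f;U\mid V)\le H(f\mid V)$. Given $V$, the function $f$ labels a cell in an arrangement of $M$ affine hyperplanes in dimension $|\mathcal B|$. There are at most $(M+1)^{|\mathcal B|}$ cells. Thus
$$
\mathbb E(X-Y)_+=O(nM/B)=o(M\sqrt\tau).
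$$
With (S10), this proves Theorem 2(a). It also gives
$$
\mathbb E|X-Y|=2\,\mathbb E(X-Y)_+-(\mathbb EX-\mathbb EY)=o(M\sqrt\tau).\tag{S11}
$$

### C. Concentration of the local sum

Condition on $g_0$, and put $\theta=g_0\sqrt{(1-w)/w}$. Each $y_s$ has conditional mean $\bar y=S_{v/w}(\theta)$. Its conditional second moment is at most $2$, because $p\log^2p\le1$ on $[0,1]$.

We claim that, outside a fraction $1/B$ of the pairs $(s,s')$, the correlations of $V$ and of $U'$ (when nonzero) have modulus at most $\varrho=2n^{-1/6}$. The covariance of $U'+V$ satisfies
$$
|K(q)-(1-w)|\le w|q|,\tag{S12}
$$
and $|q_{ss'}|\le n^{-1/3}$ outside a fraction $e^{-\Omega(n^{1/3})}$ of the pairs. This proves the claim if $U'$ was absorbed.

Otherwise the covariance of $V$ has norm at most $B$, so the squares in each of its rows sum to at most $B^2$. Its entries are then at most $M^{-1/4}$ in modulus, outside a fraction $B^2M^{-1/2}$ of the pairs. The claim follows from (S12), from $w-v\ge wn^{-1/6}$, and from $v\sim\tau\ge n^{-A_0}$.

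Gaussian hypercontractivity [20] states that $\mathbb E\,F_1(z)F_2(z')\le\|F_1\|_{1+\varrho}\|F_2\|_{1+\varrho}$ when the pairs $(z_i,z'_i)$ are independent, and each is a standard Gaussian pair with correlation at most $\varrho$ in modulus. Hölder's inequality gives $\mathbb E[y_s^{1+\varrho}\mid g_0]\le\bar y^{1-\varrho}2^\varrho$. So every nonexceptional pair satisfies
$$
\mathbb E[y_sy_{s'}\mid g_0]\le\bar y^2\,(2/\bar y^2)^{2\varrho/(1+\varrho)} .
$$

If $\bar y\ge B^{-1/4}$, the right side is $(1+o(1))\bar y^2$, and the exceptional pairs contribute at most $2/B=o(\bar y^2)$ to the average over pairs. Then $\operatorname{Var}(Y/M\mid g_0)=o(\bar y^2)$, uniformly in such $g_0$. If $\bar y<B^{-1/4}$, then $\mathbb E[\,|Y/M-\bar y|\mid g_0]\le2B^{-1/4}$. Since $\mathbb E\bar y=\Psi(v)$, combining these bounds with (S11) gives
$$
\mathbb E\big|X-M\,S_{v/w}(\theta)\big|=o(M\sqrt\tau).\tag{S13}
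$$

### D. Conditioning on the class imbalance

We have $\mathbb E[p(f)\mid g_0]=\Phi(\theta)$. By Mehler's formula, functions of two jointly Gaussian variables are no more correlated in modulus than the variables themselves. The average of $q_{ss'}^2$ over pairs is $1/(n+1)$. So (S12) gives
$$
\operatorname{Var}(p(f)\mid g_0)\le n^{-1/2}\,\Phi(\theta)\Phi(-\theta).
$$

Since $\theta\sim\mathcal N(0,(1-w)/w)$, we have $\mathbb E\,\Phi(\theta)\Phi(-\theta)=O(\sqrt w)$, and $\Pr(|\theta|\le\theta_0)=\Theta(\sqrt w)$ for each fixed $\theta_0>0$. Chebyshev's inequality gives
$$
\Pr\big(|p(f)-\Phi(\theta)|>n^{-1/8}\big)=o(\sqrt w).
$$
The event in Theorem 2(b) therefore has probability $\Theta(\sqrt w)$.

Conditionally on that event, $\theta-\Phi^{-1}(p(f))\to0$ in probability, and $\Phi^{-1}(p(f))$ is bounded. By (S13), the conditional mean of $|X-MS_{v/w}(\theta)|$ is $o(M\sqrt\eta)$. Since $v/w\sim\eta$, property (S9) completes the proof. ∎

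## V. Branching Processes of Specific Networks

We prove Theorem 3. Put $\ell=L-1$. For $z>0$,
$$
\int_0^\infty e^{-zy}\tau_y\,dy=\frac{1-K(e^{-z/t})}z .\tag{S14}
$$

We use the following fact. If the Laplace transforms of nonnegative nonincreasing functions on $(0,\infty)$ converge, for all $z>0$, to the finite transform of a continuous function, then the functions converge pointwise to it. Indeed, the extended continuity theorem [22, Sec. XIII.1] gives convergence of integrals over bounded intervals, and monotonicity then gives pointwise convergence.

Each argument below applies to an arbitrary sequence $L(n)$ in the stated range. This gives the asserted uniformity.

### A. ReLU networks

Here $\varphi(\cos\vartheta)=\cos\vartheta+(\sin\vartheta-\vartheta\cos\vartheta)/\pi$. For $u\in(0,1]$, let $u'=1-\varphi(1-u)$. Then $0<u'<u$, and Taylor expansion gives
$$
u'^{-1/2}=u^{-1/2}+c_0+O(\sqrt u),\qquad c_0=\frac{\sqrt2}{3\pi}.
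$$
In particular $\varphi'(1)=1$, so $\mathbb EZ=1$. Iterating from $u=1$ gives the known estimate $w\sim(c_0\ell)^{-2}$ as $\ell\to\infty$ [23].

Now iterate from $u=1-e^{-z/t}$, and note that $b=c_0\ell/\sqrt t$. For fixed $z$, uniformly in $\ell$,
$$
\Xi(z):=\int_0^\infty e^{-zy}\,t\tau_y\,dy=\frac{1+O(1/t)}{\big[1+b\sqrt z\,(1+O(t^{-1/2}))\big]^2}.
$$
We claim that, for each $y>0$,
$$
t\tau_y\sim b^{-2}G(b/\sqrt y).\tag{S15}
$$
It suffices to treat subsequences along which $b$ converges in $[0,\infty]$.

*The limit is positive and finite.* Write $(1+b\sqrt z)^{-2}=\int_0^\infty xe^{-x}e^{-xb\sqrt z}dx$. The function $e^{-a\sqrt z}$ is the Laplace transform of $a(4\pi y^3)^{-1/2}e^{-a^2/(4y)}$. Substituting shows that $(1+b\sqrt z)^{-2}$ is the transform of $b^{-2}G(b/\sqrt y)$. This gives (S15).

*The limit is infinite.* Then $b^2\Xi(z)\to1/z$, so $b^2t\tau_y\to1$, as required.

*The limit is zero.* Since $\int_0^\infty t\tau_y\,dy=\mathbb EZ=1$, the function $b^{-1}\int_y^\infty t\tau_x\,dx$ has transform $(1-\Xi(z))/(bz)$. Because $\ell\ge1$, we have $1/t=o(b)$, and this transform tends to $2/\sqrt z$. Hence
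$$
b^{-1}\int_y^\infty t\tau_x\,dx\to\frac2{\sqrt{\pi y}} .
$$
Taking differences and using the monotonicity of $\tau_x$ gives $t\tau_y/b\to(\pi y^3)^{-1/2}$. This is (S15).

In the three cases, $\tau_y/\tau$ tends to $G(b/\sqrt y)/G(b)$, to $1$ and to $y^{-3/2}$, respectively. Also $\tau\sim G(b)/(tb^2)$ is at least an inverse polynomial when $L\le n^A$. So the kernels are regular. Since $\tau\le1/t\to0$, Theorem 2(a) gives $\mathcal H^L\sim\kappa M\sqrt\tau$, which is (5). When $\ell\to\infty$ we have $w\sim1/(tb^2)$, so $\eta\sim G(b)$.

Finally, with $b=e^\beta$,
$$
\frac{G(b)}{b^2}=\frac4{\sqrt\pi}\int_{\mathbb R}\exp\big(\beta+3x-2e^x-e^{2\beta+2x}\big)\,dx .
$$
The integrand is jointly log-concave, so the integral is log-concave in $\beta$ by Prékopa's theorem. It is also real analytic, and it vanishes as $\beta\to\pm\infty$. It is therefore unimodal with a unique maximizer.

### B. Sign networks

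Here $\varphi(q)=\frac2\pi\arcsin q$. Let $\gamma(u)=1-\varphi(1-u)$. Writing $u=1-\cos\vartheta$ with $0<\vartheta\le\pi/2$, we have $\gamma(u)=2\vartheta/\pi$. Thus
$$
\frac{2\sqrt2}\pi\sqrt u\le\gamma(u)\le\sqrt u,\qquad
0<\frac{d\log\gamma}{d\log u}=\frac{\tan(\vartheta/2)}\vartheta\le\frac2\pi ,\tag{S16}
$$
and the lower bound on $\gamma$ is asymptotically exact as $u\to0$. Put $\beta=2^{-\ell}$ and $u_\ell=1-K(1-1/t)$. Iterating the first pair of inequalities gives
$$
(8/\pi^2)\,t^{-\beta}\le u_\ell\le t^{-\beta}.
$$

If $\ell$ is fixed, then $(1-K(e^{-z/t}))/u_\ell\to z^\beta$. By (S14), $\tau_y/u_\ell\to y^{-\beta}/\Gamma(1-\beta)$. If $\ell\to\infty$, the contraction in (S16) shows that the same ratio tends to $1$, so $\tau_y/u_\ell\to1$.

The kernels are thus regular, and $\tau=\Theta(t^{-\beta})$. Theorem 2(a) and (S9) give $\mathcal H^L=\Theta(Mt^{-2^{-L}})$. This is $o(M)$ when $L-\log_2\log n\to-\infty$.

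At $\ell=\lceil\log_2\log n\rceil$ we have $|\log u_\ell|=O(1)$. Since $\gamma(1)=1$, each further layer multiplies $|\log u_\ell|$ by at most $2/\pi$. Hence $\tau\to1$ when $L-\log_2\log n\to\infty$, and then $\Psi(\tau)\to\log2$.

### C. Supercritical activations of finite variance

Under the assumptions of Theorem 3(c), $Z/\chi^\ell$ converges almost surely to $W$. The limit has a positive density on $(0,\infty)$, and $\Pr(W>0)=\lim_\ell\Pr(Z>0)$ [24, Chaps. I–II].

Along a subsequence with $t/\chi^\ell\to x\in[0,\infty)$, it follows that $\tau_y\to\Pr(W>xy)$. This limit is positive and continuous in $y$, which proves regularity and the formula for $\tau$. ∎

## VI. Monotonicity for Odd Gates

We prove Theorem 4. The chain-rule step follows Gilmer's argument for unions of random sets [25]. The reduction to a binary symmetric channel is a classical use of Mrs. Gerber's lemma [26].

Write $H_*(\mu)=H_b((1+\mu)/2)$. We use two results.

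- *Mrs. Gerber's lemma* [26]. For $|a|\le1$, $H_*(a\mu)$ is a convex function of $H_*(\mu)$.
- *The Courtade–Kumar inequality* [17–19]. Let $X$ be uniform on $\{-1,1\}^k$. Obtain $Y$ by flipping each coordinate independently with probability $(1-\rho)/2$. Then every Boolean $\alpha$ satisfies $I(\alpha(X);Y)\le\log2-H_*(\rho)$.

Order the inputs and fix an input $s$. Let $\mu_j=\mathbb E[f^j_s\mid f^j_{<s}]$. These variables are independent and identically distributed. They are symmetric because $f$ and $-f$ have the same law. Choose $\rho\in[0,1]$ such that
$$
H_*(\rho)=\mathbb E\,H_*(\mu_1)=H(f_s\mid f_{<s}).
$$
Put $f'=\alpha(f^1,\dots,f^k)$, and extend $\alpha$ multilinearly. Conditioning on all the $f^j_{<s}$ gives
$$
H(f'_s\mid f'_{<s})\ge\mathbb E\,H_*\big(\alpha(\mu_1,\dots,\mu_k)\big).\tag{S17}
$$

With the other arguments fixed, $\alpha=\beta_0+\beta_1\mu_j$, where $|\beta_0|+|\beta_1|\le1$. Symmetry of mutual information gives
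$$
\frac{H_*(\beta_0+\beta_1\mu)+H_*(\beta_0-\beta_1\mu)}2=H_*(\beta_0)-\log2+\sum_\pm\frac{1\pm\beta_0}2H_*\Big(\frac{\beta_1\mu}{1\pm\beta_0}\Big),
$$
with terms of zero weight omitted. The right side is convex in $H_*(\mu)$. By Jensen's inequality, replacing $\mu_j$ with an independent uniform $\pm\rho$ cannot increase the right side of (S17).

After all $k$ replacements, that side equals $H(\alpha(X)\mid Y)$. An odd gate is balanced, so the Courtade–Kumar inequality bounds this below by $H_*(\rho)$. Summing over $s$ gives $H(f')\ge H(f)$.

The input $(s,-s,1,-1)$ gives a symmetric law at layer $0$, and odd gates preserve symmetry. This proves the statement for circuits.

In a dense sign network, layer $L+1$ computes the sign of a centered Gaussian vector with covariance $\mathbb E\,ff^\top$, where $f$ is the function at layer $L$. By the central limit theorem, this is the limit in law of the majority of $k$ independent copies of $f$, as odd $k\to\infty$. Entropy is continuous on the laws of a finite set, so $\mathcal H^{L+1}\ge\mathcal H^L$. ∎
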